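# Variable Selection with an Omitted Random Effect and Unknown Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed-effect model fitted to clustered data can select many extra variables. The usual remedy, the sandwich variance estimator, requires the cluster labels. We show that for sparse models of increasing dimension the labels are largely unnecessary.

We consider $p$ asymptotically linear test statistics from $n$ observations, with $n^\gamma\le p\le n$ for a fixed $\gamma>0$. At most $s\le p^{1-\gamma}$ coefficients are nonzero. The variances $V_k$ of the statistics lie in $[1/L,D]$, where $D\le L$ and $\log n\le L=n^{o(1)}$. The number $L$ also bounds the cluster sizes, the sub-exponential norms of the influence weights and errors, and the norm of the covariance matrix of the statistics. The bounds $s,D,L$ are known, and the partition into clusters is not.

All but $sL^{O(1)}$ of the variances can then be estimated consistently. The experiment-wise error rate can be controlled with squared critical values that are asymptotic, outside this exceptional set, to
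$$2\max\{V_k\log p,\ D\log(sL^{O(1)})\}.$$
The first term is the value one would use with known labels. For Hadamard designs with $s\to\infty$ and $s\le n^{1/4}$, neither the number of exceptions nor the critical value can be improved, apart from the factors $L^{O(1)}$. The estimator uses an exhaustive search. A convex program attains the critical value within a factor of two, with $(s+\sqrt p)L^{O(1)}$ exceptions. We give sufficient conditions for linear and logistic working models.

# Chapter 1. Background and Preliminaries

## 1.1 Background

Chen [6] studied data that follow a random-intercept model but are analyzed with a fixed-effect working model of dimension $p=O(n^\theta)$, $\theta<1/4$. In the linear case, Bonferroni-adjusted selection with model-based standard errors admits a number of extra variables that grows like a power of $n$. The sandwich estimator of White [20] and Liang and Zeger [15] restores the nominal error rate.

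The sandwich estimator adds up residuals within clusters, so it helps only an analyst who knows the clusters. Often a random effect is omitted precisely because the grouping was never recorded, as with relatives, batches or repeated subjects. One could multiply all variances by the largest conceivable inflation factor, but this sacrifices power on every variable. Our question is how much of that loss is necessary.

For a single mean the outlook is poor; Kojevnikov and Song [13] give impossibility results when the cluster structure is insufficiently known. The closest positive results borrow information through an assumption of common structure.

- Genomic control, due to Devlin and Roeder [8], applies one inflation factor to all statistics.
- Efron [9], Allen and Tibshirani [1] and Hornstein, Fan, Shedden and Zhou [11] assume that all variables share one correlation matrix across observations. DellaVigna, Imbens, Kim and Ritzwoller [7] make the same assumption about auxiliary outcomes.
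- Bai, Choi and Liao [2] and Cai [5] learn the dependence from a long panel.

We have one response vector and make no such assumption. Each coefficient may have its own inflation factor, and the partition may be related to the covariates in any way that respects our bounds. We do not try to recover the clusters.

Several tools are borrowed. Our fits are centered at the genomic control estimate [8], and squared statistics are regressed on functions of the design, as in LD score regression [4]. We use Maurey's sampling argument [16] and a minimum distance criterion of the type of Yatracos [21]. We also compare empirical and population entropy-penalized fits, as does Koltchinskii [14].

## 1.2 Overview

Whatever the partition, the vector of true variances is close to a combination of observable vectors, one for each pair of observations, with coefficients of small $\ell_1$ norm. This is shown in Section 1.5. Such combinations form a class of low complexity, and the statistics of the extra variables can be used to choose among them.

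Section 2.1 estimates all but $sL^{O(1)}$ variances in this way. A bound on the number of exceptions is not enough for selection, because the exceptions might be the variables with the largest statistics. We therefore show that the exceptional set is determined by a negligible part of the sample. Section 2.2 deduces control of the error rate, and Section 2.3 proves the lower bounds. Section 2.4 gives the convex procedure. Chapter 3 verifies the assumptions for linear and logistic regression.

## 1.3 Notations

The index $i\le n$ refers to observations, $k\le p$ to variables, and $g$ to the clusters of an unknown nonrandom partition. The test statistic of the $k$th coefficient is $z_k$. The nonrandom set of extra variables is $\mathcal N$, and the other variables are called true. The experiment-wise error rate is the probability of selecting a member of $\mathcal N$.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\circ$ for the entrywise product, and $\operatorname{av}(v)$ for the average of the entries of $v$. Also $x^+=\max(x,0)$ and $\bar\Phi=1-\Phi$. "With high probability" (w.h.p.) means with probability tending to one.

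The notation $X\prec Y$ means that $|X|\le L^CY$ for large $n$, uniformly in all indices. Here $C$ is an absolute constant. In particular it does not depend on the tuning exponents $A,A_1,A_2,A_3$ chosen later.

## 1.4 Assumptions

**Assumption 1.1** For a fixed $\gamma>0$, $n^\gamma\le p\le n$. The known sequences $s,D,L$ satisfy $1\le s\le p^{1-\gamma}$, $D\le L$, $L\ge\log n$ and $\log L=o(\log n)$. There are at most $s$ true variables.

**Assumption 1.2** Each cluster has at most $L$ members. Observation $i$ carries a weight vector $w_i\in\mathbb R^p$ and an error $\varepsilon_i$, with $Ee^{|w_{ik}|/L}\le2$ and $Ee^{|\varepsilon_i|/L}\le2$. The blocks $(w_i,\varepsilon_i)_{i\in g}$ are independent across clusters, and
$$\xi_g=n^{-1/2}\sum_{i\in g}w_i\varepsilon_i$$
has mean zero. The sum $\zeta=\sum_g\xi_g$ satisfies $\|\operatorname{var}\zeta\|\le L$, and $V_k=\operatorname{var}\zeta_k\in[1/L,D]$.

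**Assumption 1.3** We observe $z$ and vectors $\hat w_i$ such that w.h.p.
$$\sum_{k\in\mathcal N}(z_k-\zeta_k)^2\le n^{-2\gamma},\qquad \max_i\|\hat w_i-w_i\|\le n^{-\gamma}.$$

**Remark:** Typically $L$ is a power of $\log n$. The clusters need not be identically distributed, and covariances within a cluster may have either sign. Nothing is assumed about $z_k$ for the true variables. □

## 1.5 The Problem of Unknown Clusters

Draw a pilot set $I$ by including each observation independently with probability $\rho=n^{-1/4}$, independently of the data. Let $\mathbf C=I_p-\mathbf 1\mathbf 1'/p$. Let $\hat F$ be the matrix whose $d=2|I|^2$ columns are
$$\pm L^4\,\mathbf C(\hat w_i\circ\hat w_{i'}),\qquad i,i'\in I.$$
Put $Q_k=\min(z_k^2,L^4)$. For a probability vector $\pi$ on the columns, define
$$\hat v(\pi)=\operatorname{av}(Q)\mathbf 1+\hat F\pi,\qquad H(\pi)=\sum_j\pi_j\log(d\pi_j).$$
The vectors $\hat v(\pi)$ are our candidates for $V=(V_1,\dots,V_p)'$. Note that $0\le H\le\log d\le3L$, and that the uniform $\pi$ has $\hat F\pi=0$. Throughout, $\delta=L^{-4}$.

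For the analysis, clip each $w_{ik}$ and $\varepsilon_i$ at $\pm L^3$ and recenter each $\xi_g$. A given variable is altered with probability at most $2e^{-L^2}$. Hence w.h.p. none is altered, and the first two moments of the $\xi_g$ change by less than any power of $1/n$. We use the clipped variables from now on and keep the original $V_k$. This costs at most a factor 2 in the bounds on $\|\operatorname{var}\zeta\|$ and in Assumption 1.3.

Define $F$ like $\hat F$, with $w_i$ in place of $\hat w_i$. Let $\varphi(x)=x^2$ for $|x|\le L^2$ and $\varphi(x)=2L^2|x|-L^4$ otherwise. This function is convex and $2L^2$-Lipschitz, and $\varphi(x)\le x^2$. Let $\mathcal G$ be generated by $I$ and the blocks $(w_i,\varepsilon_i)_{i\in g}$ of the clusters that meet $I$. Put
$$Q^\circ_k=\varphi(\zeta_k),\qquad m=E[Q^\circ\mid\mathcal G],\qquad v(\pi)=\operatorname{av}(m)\mathbf 1+F\pi .$$

**Lemma 1.1** *Under Assumptions 1.1 and 1.2, the following hold conditionally on $\mathcal G$, on an event in $\mathcal G$ whose probability tends to one.*

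*(a) For every convex 1-Lipschitz $f$ and every $x\ge2$,*
$$P(|f(\zeta)-Ef(\zeta)|>L^Cx)\le e^{-x},\qquad \operatorname{var}f(\zeta)\prec1 .$$

*(b) Uniformly in $k$ and $0\le x\le L^3$,*
$$P(\pm\zeta_k>x\sqrt{V_k})=(1+O(n^{-1/9}))\bar\Phi(x).$$

*(c) $E[\zeta_k^6;|\zeta_k|>L^2]\le n^{-2}$ and $\|m-V\|_\infty\prec n^{-1/4}$.*

*(d) The entries of $F$ are $\prec1$, and some $\pi^\dagger$ satisfies $\|v(\pi^\dagger)-m\|_\infty\prec n^{-1/4}$. If all the $V_k$ are equal, $\pi^\dagger$ may be taken uniform.*

**Proof:** The entries of $\xi_g$ are $\prec n^{-1/2}$, so $\|\xi_g\|\prec1$. Let $h$ be the sum of $\xi_g$ over the clusters meeting $I$. W.h.p. there are at most $2n^{3/4}$ such clusters. They contribute $\prec n^{-1/4}$ to each $V_k$, and Hoeffding's inequality gives $\|h\|_\infty\prec n^{-1/8}$ w.h.p. Given $\mathcal G$, the vector $\zeta-h$ is a sum of independent centered terms.

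(a) Let $Z=f(\zeta)$, and let $Z_g$ be its value when one of the remaining $\xi_g$ is replaced by an independent copy $\tilde\xi_g$. If $u$ is a subgradient of $f$ at $\zeta$, then $\|u\|\le1$ and $Z-Z_g\le u'(\xi_g-\tilde\xi_g)$. Thus $(Z-Z_g)^+\prec1$. Averaging over the copies,
$$W=\sum_g\tilde E[(Z-Z_g)^+]^2\le\Big\|\sum_g\xi_g\xi_g'\Big\|+2L,$$
where the sums run over the remaining clusters. Proposition A.2 gives $(EW^r)^{1/r}\prec r$. Proposition A.1 then gives $(E|Z-EZ|^r)^{1/r}\prec r$ for $r\ge2$. Apply Markov's inequality with $r=x$.

(b) Apply Proposition A.3 to both tails of $\zeta_k-h_k$, with $\kappa\prec n^{-1/2}$. The shift $h_k$ and the lost variance move the argument of $\bar\Phi$ by $\prec n^{-1/8}$. For $x\le L^3$ the resulting relative change in $\bar\Phi$ is $\prec n^{-1/8}$.

(c) By (b), $P(|\zeta_k|>L^2)\le3e^{-L^3/2}$, while $|\zeta_k|\prec\sqrt n$. This proves the first bound. The second follows because $E\zeta_k^2=h_k^2+\operatorname{var}(\zeta_k-h_k)$.

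(d) The bound on $F$ follows from the clipping. For $i,i'\in I$ in the same cluster, let $c_{ii'}=\varepsilon_i\varepsilon_{i'}/(n\rho_{ii'})$, where $\rho_{ii'}\in\{\rho,\rho^2\}$ is the probability that both belong to $I$. Let $c_{ii'}=0$ otherwise, and put
$$U=\sum_{i,i'}c_{ii'}\,w_i\circ w_{i'} .$$
Unconditionally, $EU_k=V_k$ up to the clipping error. Also $U_k$ is a sum of at most $n$ independent cluster terms, each $\prec n^{-1/2}$ and with second moment $\prec n^{-3/2}$. Bernstein's inequality gives $\|U-V\|_\infty\prec n^{-1/4}$ w.h.p.

Since $E\varepsilon_i^2\le2L^2$, we have $E\sum|c_{ii'}|\le2L^3$, so $\sum|c_{ii'}|\le L^4$ w.h.p. The columns of $F$ come in opposite pairs, so $\mathbf CU=F\pi^\dagger$ for some $\pi^\dagger$. Finally $v(\pi^\dagger)-m=\mathbf C(U-m)$, and (c) applies. When the $V_k$ are equal, the claim for uniform $\pi$ follows from (c) alone. □

In Sections 2.1, 2.2 and 2.4 we work on this event. Probabilities and expectations inside those proofs are conditional on $\mathcal G$.

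**Lemma 1.2** *Under Assumptions 1.1–1.3, w.h.p. $\|\zeta\|_\infty\le L^2$ and, uniformly in $\pi$ and in the column index $j$,*
$$\|Q-Q^\circ\|+\|\hat v(\pi)-v(\pi)\|\prec\sqrt s,\qquad \|Q-Q^\circ\|_1+\|\hat v(\pi)-v(\pi)\|_1\prec s+\sqrt p,$$
$$\|\hat F_j-F_j\|\prec n^{-\gamma},\qquad \|\hat v(\pi)-v(\pi)\|_\infty\le\delta/2 .$$

**Proof:** The bound on $\zeta$ follows from Lemma 1.1(c), and the bound on the columns from Assumption 1.3. On these events $Q^\circ_k=\min(\zeta_k^2,L^4)$. The extra variables therefore contribute $\prec n^{-\gamma}$ to $\|Q-Q^\circ\|$, and there are at most $s$ other entries, each bounded by $L^4$.

By Lemma 1.1(a), $\operatorname{av}(Q^\circ)-\operatorname{av}(m)\prec p^{-1/2}$ w.h.p. Hence $\operatorname{av}(Q)-\operatorname{av}(m)\prec(s+\sqrt p)/p$. The bounds on $\hat v-v$ follow, the last one because $s\le p^{1-\gamma}$ and $L=n^{o(1)}$. □

**Lemma 1.3** *Let $G$ and $\hat G$ be continuous convex functions of $\pi$. Let $\pi^\circ$ and $\hat\pi$ minimize $G+\lambda H$ and $\hat G+\lambda H$. Then*
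$$\|\hat\pi-\pi^\circ\|_1^2\le4\lambda^{-1}\sup|\hat G-G|.$$
*If both functions are differentiable, then also*
$$\|\hat\pi-\pi^\circ\|_1\le2\lambda^{-1}\|\nabla\hat G(\pi^\circ)-\nabla G(\pi^\circ)\|_\infty .$$

**Proof:** By Pinsker's inequality $H$ is 1-strongly convex for $\|\cdot\|_1$. So $G+\lambda H$ at $\hat\pi$ exceeds its minimum by at least $\frac\lambda2\|\hat\pi-\pi^\circ\|_1^2$. The excess is also at most $2\sup|\hat G-G|$, which gives the first bound.

In the differentiable case $\pi^\circ$ also minimizes $\nabla G(\pi^\circ)'\pi+\lambda H(\pi)$. Therefore
$$\nabla G(\pi^\circ)'(\hat\pi-\pi^\circ)+\lambda[H(\hat\pi)-H(\pi^\circ)]\ge\tfrac\lambda2\|\hat\pi-\pi^\circ\|_1^2 .$$
With $\hat G$ in place of $G$, the left side is at most zero, by convexity of $\hat G$ and optimality of $\hat\pi$. Subtracting gives the second bound. □

# Chapter 2. The General Model

## 2.1 The Variance Estimator

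Let $q=\lceil L^{A_1}\rceil$ and $M=sL^{A_2}$. Let $\mathcal U$ be the set of probability vectors on the columns whose entries are multiples of $1/q$, so that $|\mathcal U|\le e^{3qL}$. For $u\in\mathcal U$ define the weights
$$\hat\omega(u)=\psi(2\hat Fu),\qquad \psi(x)=\operatorname{sgn}(x)\,[(|x|-\delta)^+]^2,$$
where $\psi$ acts entrywise. These weights single out the coordinates on which two candidates disagree. Put
$$\hat G(\pi)=\max_{u\in\mathcal U}\frac{|\hat\omega(u)'(\hat v(\pi)-Q)|}{\|\hat\omega(u)\|_1+M}.\tag{2.1}$$
The estimator is $\hat V=\hat v(\hat\pi)$, where $\hat\pi$ minimizes $\hat G+L^{-6}H$.

**Theorem 2.1** *There are absolute constants $A_1,A_2,A$ with the following property. Under Assumptions 1.1–1.3 there is a $\mathcal G$-measurable set $\mathcal E$, with $|\mathcal E|\le sL^{A-1}$, such that w.h.p.*
$$\max_{k\notin\mathcal E}|\hat V_k/V_k-1|\le4L^{-3}.$$
*Given the tuning parameters, $\mathcal E$ depends only on the law of the $(w_i,\varepsilon_i)$ and on the variables generating $\mathcal G$. It is empty if all the $V_k$ are equal.*

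**Proof:** Let $\omega(u)=\psi(2Fu)$, and define $G$ by (2.1) with $\omega,v,m$ in place of $\hat\omega,\hat v,Q$. Let $\pi^\circ$ minimize $G+L^{-6}H$. Put $v^\circ=v(\pi^\circ)$ and
$$\mathcal E=\{k:|v_k^\circ-V_k|>3\delta\}.$$
Off the event of Lemma 1.1 we set $\mathcal E=\emptyset$.

*The size of $\mathcal E$.* By Lemma 1.1(d), $G(\pi^\dagger)\prec n^{-1/4}$. Hence
$$G(\pi^\circ)\le G(\pi^\dagger)+3L^{-5}\le\delta/4 .$$
Since the columns come in opposite pairs, $F(\pi^\circ-\pi^\dagger)=2F\pi$ for some probability vector $\pi$. Draw $q$ columns independently according to $\pi$. By Hoeffding's inequality and a union bound over $k$, some $u\in\mathcal U$ has $\|Fu-F\pi\|_\infty\prec q^{-1/2}$. For $A_1$ large enough it follows that
$$\|2Fu-(v^\circ-m)\|_\infty\le\delta/2 .$$

Write $\omega=\omega(u)$. Wherever $\omega_k\ne0$, the number $v_k^\circ-m_k$ has the same sign as $\omega_k$ and has absolute value at least $\delta/2$. Therefore
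$$\frac\delta2\,\frac{\|\omega\|_1}{\|\omega\|_1+M}\le G(\pi^\circ)\le\frac\delta4,$$
which gives $\|\omega\|_1\le M$. For $k\in\mathcal E$ we have $|(2Fu)_k|>2\delta$, so $|\omega_k|>\delta^2$. Thus $|\mathcal E|\le ML^8$, and we take $A=A_2+9$.

If the $V_k$ are equal, comparison with the uniform $\pi^\dagger$ gives $H(\pi^\circ)\prec n^{-1/4}$. Pinsker's inequality then gives $\|v^\circ-V\|_\infty\prec n^{-1/8}$, so $\mathcal E$ is empty.

*The distance from $\hat V$ to $v^\circ$.* Fix $u$, and split $\omega=\omega(u)$ into its positive and negative parts. The inner product of either part with $Q^\circ$ is a convex function of $\zeta$, with Lipschitz constant at most $2L^2\|\omega\|$. Apply Lemma 1.1(a) with $x=4qL$ and take a union bound over $\mathcal U$. Together with Lemma 1.2, this shows that w.h.p., for all $u$ and $\pi$,
$$\omega'(\hat v(\pi)-Q)-\omega'(v(\pi)-m)\prec(q+\sqrt s)\|\omega\|.$$
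The entries of $\omega$ are $\prec1$, so $\|\omega\|\prec\|\omega\|_1^{1/2}$. After division by $\|\omega\|_1+M$, the error is therefore $\prec(q+\sqrt s)M^{-1/2}$.

It remains to replace $\omega$ by $\hat\omega$. Let $e=\|2(\hat F-F)u\|$, which is at most 1. The Cauchy–Schwarz inequality gives $\|\hat\omega-\omega\|_1\le e(2\|\omega\|_1^{1/2}+e)$. Hence
$$\Big\|\frac{\hat\omega}{\|\hat\omega\|_1+M}-\frac{\omega}{\|\omega\|_1+M}\Big\|_1\le\frac{2\|\hat\omega-\omega\|_1}{\|\omega\|_1+M}\le4M^{-1/2}.$$
Since $\|\hat v(\pi)-Q\|_\infty\prec1$, we obtain $\sup|\hat G-G|\prec qL^{-A_2/2}$.

Choose $A_2$ large in terms of $A_1$. Lemma 1.3 gives $\|F(\hat\pi-\pi^\circ)\|_\infty\le\delta/2$, and then Lemma 1.2 gives $\|\hat V-v^\circ\|_\infty\le\delta$. Outside $\mathcal E$ the error is thus at most $4\delta$. Dividing by $V_k\ge1/L$ completes the proof. □

**Remark:** When $s$ and $L$ are powers of $\log n$, only polylogarithmically many of the $p$ standard errors are lost with the labels. The set $\mathcal U$ then has quasi-polynomial size. □

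## 2.2 Bonferroni-Adjusted Model Selection

Fix $\alpha\in(0,1)$ and let $t=\Phi^{-1}(1-\alpha/(2p))$, so that $t^2\sim2\log p$. An oracle who knows the variances selects variable $k$ when $z_k^2>t^2V_k$. We select it when
$$z_k^2>T_k=\max\{t^2\min(\hat V_k,D),\ 2D\log(sL^A)\}.\tag{2.2}$$

**Theorem 2.2** *Under Assumptions 1.1–1.3, the experiment-wise error rate of (2.2) is at most $\alpha+o(1)$. W.h.p., uniformly in $k\notin\mathcal E$,*
$$T_k=(2+o(1))\max\{V_k\log p,\ D\log(sL^A)\}.$$

**Proof:** The second statement follows from Theorem 2.1. For the first, work on the events of Theorem 2.1 and Assumption 1.3. The set $\mathcal E$ is fixed given $\mathcal G$, so Lemma 1.1(b) can be summed over it and over its complement.

If an extra variable outside $\mathcal E$ is selected, then $|\zeta_k|>t\sqrt{V_k}(1-5L^{-3})$. Since $t^2=O(L)$, this has probability $(1+o(1))\alpha/p$. These variables contribute at most $\alpha+o(1)$.

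If an extra variable in $\mathcal E$ is selected, then $|\zeta_k|>\sqrt{2D\log(sL^A)}-2n^{-\gamma}$. Since $V_k\le D$, this has probability at most $2/(sL^A)$. These variables contribute at most $2/L$. □

**Corollary 2.1** *Suppose in addition that:*

1. *$s\le L$, and $D\log(sL^A)\le(1-\eta)\min_kV_k\log p$ for a fixed $\eta>0$;*
2. *w.h.p. each true variable lies outside $\mathcal E$ and satisfies $|z_k-\theta_k-\zeta_k|\le n^{-\gamma}$, with $\theta_k$ nonrandom.*

*Then w.h.p. (2.2) selects exactly the same model as the oracle.*

**Proof:** W.h.p. neither rule selects a member of $\mathcal E$. For (2.2) this was shown above, and for the oracle it follows from $|\mathcal E|=o(p)$.

Outside $\mathcal E$ we have $T_k=t^2V_k(1+O(L^{-3}))$. The rules can disagree only if $|z_k|/\sqrt{V_k}$ is within $O(tL^{-3})$ of $t$. By Lemma 1.1(b), the corresponding event for $\zeta_k$ has probability $o(1/p)$ for an extra variable and $O(tL^{-3})$ for a true one. The sum over $k$ tends to zero. □

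**Remark:** The worst-case rule uses the critical value $2D\log p$ for every variable. Rule (2.2) is asymptotically no larger than this, even on $\mathcal E$. Outside $\mathcal E$ it matches the oracle to first order whenever $D\log(sL^A)\le V_k\log p$. □

## 2.3 The Lower Bound

We now show that the term $2D\log s$ in (2.2) is necessary, including its constant.

Let $n$ be a power of two, and let $X$ consist of the first $p$ columns of the Sylvester–Hadamard matrix. Take $z=X'y/\sqrt n$, let $w_i$ be the $i$th row of $X$, and let $\varepsilon=y-Ey$. Let $D=b$ be a positive integer. Among the laws satisfying Assumptions 1.1–1.3, consider two classes.

- In $\mathcal P_0$, $Ey=0$ and the clusters have at most $b$ members.
- In $\mathcal P_1(T)$, the observations are independent and $V_1=\dots=V_p\le1$. Moreover $Ey=X\theta/\sqrt n$, where $\theta$ has at most $s$ nonzero entries and $\max_k\theta_k^2\ge T$.

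**Theorem 2.3** *Suppose that Assumption 1.1 holds, $s\to\infty$ and $s\le n^{1/4}$.*

*(a) Fix $\eta\in(0,1)$ and let $T=2(1-\eta)\max\{\log p,\ b\log s\}$. Every selection rule that does not use the labels, randomized or not, satisfies*
$$\inf_{\mathcal P_1(T)}P(\text{some variable is selected})\le\sup_{\mathcal P_0}P(\text{some variable is selected})+o(1).$$

*(b) Let $b\ge2$. For every estimator of $V$ that does not use the labels, there is a law in $\mathcal P_0\cup\mathcal P_1(0)$ under which, with probability at least $1/2-o(1)$, at least $s/4$ entries are in error by more than $2/5$.*

**Proof:** If $\log p\ge b\log s$, part (a) follows by taking independent standard normal errors and applying Proposition A.4. The following construction gives the other case of (a), and also (b).

Let $J$ be the largest power of two not exceeding $s$. The first $J$ columns of $X$ span the indicators of $J$ cells, each of $N=n/J$ observations. Note that $J\le N^{1/3}$ and $L=N^{o(1)}$.

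*A mixture over $\mathcal P_0$.* In each cell choose uniformly at random $\ell=\lfloor(1-1/L)N/b\rfloor$ disjoint clusters of size $b$. Leave the other $N_1\ge N/L$ observations as singletons. Give each cluster an independent fair sign as the common response of its members. Call this mixture $R_0$.

For each partition, $1/L\le V_k\le b$ and $\|\operatorname{var}\zeta\|\le b$, so the law belongs to $\mathcal P_0$. For $k\le J$,
$$V_k=\sigma^2:=(N_1+\ell b^2)/N,\qquad 1\le\sigma^2\sim b .$$

*A mixture over independent samples.* Let $0\le a\le2L$. Choose $k^*$ uniformly from $\{1,\dots,J\}$, draw $(\theta_1,\dots,\theta_J)'$ from $\mathcal N(ae_{k^*},(\sigma^2-1)I_J)$, and set the other entries of $\theta$ to zero. Given $k^*$, the values $\mu_c$ of $X\theta/\sqrt n$ on the cells are independent, with laws $\mathcal N(\pm a/\sqrt n,(\sigma^2-1)/N)$.

Clip these values at $\pm N^{-0.49}$. This changes a given value with probability at most $e^{-N^{0.01}}$, and the mean vector stays in the span of the first $J$ columns. Then draw the responses as independent signs with means $\mu_c$. Call this mixture $R_1$. Each component belongs to $\mathcal P_1(0)$, because $V_k=1-\operatorname{av}(\mu^2)$ for every $k$.

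*Comparison of the mixtures.* Let $S_c$ count the positive responses in cell $c$. Under both mixtures $y$ is uniformly distributed given the counts, so it suffices to compare the counts. They are independent under $R_0$, and under $R_1$ given $k^*$. The respective characteristic functions of $S_c-N/2$ are
$$\cos(x/2)^{N_1}\cos(bx/2)^\ell\qquad\text{and}\qquad E[\cos(x/2)+\mathrm i\mu_c\sin(x/2)]^N .$$

For $|x|\le N^{-0.49}$, the logarithm of the last bracket is $\mathrm i\mu_cx/2-x^2/8+O(N^{-1.96})$. Expanding the cosines in the same way, we find that the two functions equal
$$e^{-N\sigma^2x^2/8}+O(N^{-0.95})\qquad\text{and}\qquad e^{\pm\mathrm iNax/(2\sqrt n)-N\sigma^2x^2/8}+O(N^{-0.95}).$$
For $N^{-0.49}\le|x|\le\pi$, both have modulus at most $e^{-N^{0.01}}$.

By Fourier inversion, each point probability equals the corresponding normal density up to $O(N^{-1.44})$. Summing over the $N+1$ possible values shows that each count is within $O(N^{-0.44})$, in total variation, of a normal variable rounded to the nearest integer. The error for all $J$ cells together tends to zero.

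The two resulting vectors are images, under one and the same map, of
$$\mathcal N(0,\sigma^2I_J)\qquad\text{and}\qquad J^{-1}\sum_{k\le J}\mathcal N(ae_k,\sigma^2I_J).$$
By Proposition A.4, $\|R_0-R_1\|_{TV}\to0$ whenever $a^2\le2(1-\eta/2)\sigma^2\log J$.

For (a), take equality in this condition. Then $\theta_{k^*}=a(1+o_p(1))$, so $R_1$ gives weight $1-o(1)$ to components in $\mathcal P_1(T)$. The stated inequality follows.

For (b), take $a=0$. For $k\le J$, the components of $R_0$ have $V_k\ge1.9$ and those of $R_1$ have $V_k\le1$. Consider the event that at least $J/2$ of the first $J$ estimates exceed $1.45$. Either this event has $R_1$-probability at least $1/2$, or its complement has $R_0$-probability at least $1/2-o(1)$. Since $J/2\ge s/4$, both cases give the claim. □

**Remark:** On $\mathcal P_1(T)$ the set $\mathcal E$ is empty. So (2.2) selects a true variable w.h.p. once
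$$T\ge2(1+\eta)\max\{\log p,\ b\log(sL^A)\}.$$
In this setting the exact detection boundary is therefore
$$2\max\{\log p,\ b\log s\},$$
provided that $\log L=o(\log s)$ or $b\log L=o(\log p)$. For fixed $b$ and $s=p^\kappa\le n^{1/4}$, the boundary is unaffected by the loss of the labels exactly when $\kappa\le1/b$. □

## 2.4 A Convex Procedure

The search over $\mathcal U$ can be avoided. Put $\tau=2\log p$, $\kappa=s/(s+\sqrt p)$, $\lambda=sL^{A_3}$ and
$$\Psi(v,Q)=\frac\kappa2\|v-Q\|^2+\frac13\sum_k[(Q_k-\tau v_k)^+]^3 .$$
The first term fits most of the variances. The second penalizes a fit under which many statistics would be significant. Let $\tilde\pi$ minimize $\Psi(\hat v(\pi),Q)+\lambda H(\pi)$. This is a convex program in at most $2n^2$ variables. With $\tilde V=\hat v(\tilde\pi)$, select variable $k$ when
$$z_k^2>\tau\tilde V_k^++\Delta,\qquad \Delta=2D\log(sL^{2A_3}).\tag{2.3}$$

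**Theorem 2.4** *There is an absolute constant $A_3$ such that, under Assumptions 1.1–1.3, the experiment-wise error rate of (2.3) tends to zero. Moreover, w.h.p. $|\tilde V_k/V_k-1|\le2L^{-3}$ for all $k$ outside a set $\mathcal E'$ with*
$$|\mathcal E'|\le(s+\sqrt p)L^{2A_3}.$$
*This set depends on the same quantities as $\mathcal E$, and is empty if all the $V_k$ are equal.*

**Proof:** Now let $G(\pi)=E\Psi(v(\pi),Q^\circ)$ and $\hat G(\pi)=\Psi(\hat v(\pi),Q)$. Let $\pi^\circ$ minimize $G+\lambda H$, and put
$$v^\circ=v(\pi^\circ),\qquad a=\tau v^\circ,\qquad \mathcal E'=\{k:|v_k^\circ-V_k|>\delta\}.$$

*The population fit.* Up to a constant, $G(\pi)=\frac\kappa2\|v(\pi)-m\|^2+B(\pi)$, where $B$ is the expected cubic term. By Lemma 1.1(b)–(d), $P(\zeta_k^2>\tau v_k(\pi^\dagger))\le2/p$, and hence $B(\pi^\dagger)\prec1$. Also $\kappa\|v(\pi^\dagger)-m\|^2\prec\kappa pn^{-1/2}\le s$. Therefore
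$$\frac\kappa2\|v^\circ-m\|^2+B(\pi^\circ)+\lambda H(\pi^\circ)\le L^Cs+\lambda H(\pi^\dagger)\prec\lambda.\tag{2.4}$$
This gives $|\mathcal E'|\prec\lambda/\kappa$, which is the stated bound for large $A_3$. If the $V_k$ are equal, then $H(\pi^\dagger)=0$ and $H(\pi^\circ)\prec L^{-A_3}$. Pinsker's inequality then shows that $\mathcal E'$ is empty for large $A_3$.

*The number of exceedances.* We claim that
$$\sum_kP(\zeta_k^2\ge a_k^+)\prec\lambda,\qquad \sum_kE[(Q_k^\circ-a_k)^+]^2\prec\lambda.\tag{2.5}$$
By Lemma 1.1(b), the indices with $a_k>L^4/2$ contribute $o(1)$ to the first sum. For the other indices we use the fact that $\bar\Phi(\sqrt{x^2+1})/\bar\Phi(x)$ is bounded away from zero on $x\ge0$. It gives, for an absolute constant $C'$,
$$P(\zeta_k^2\ge a_k^+)\le C'P(\zeta_k^2>a_k^++V_k)\le C'L^3E[(Q_k^\circ-a_k)^+]^3 .$$
The last step holds because $Q_k^\circ\ge\min(\zeta_k^2,L^4)$ and $V_k\ge1/L$. Now (2.4) proves the first claim. The second follows from $x^2\le1+x^3$ for $x>0$.

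*The distance from $\tilde V$ to $v^\circ$.* With squares taken entrywise,
$$\partial_j\hat G(\pi^\circ)=\hat F_j'\big\{\kappa(\hat v(\pi^\circ)-Q)-\tau[(Q-\tau\hat v(\pi^\circ))^+]^2\big\}.$$
Let $Y_j$ be the same expression with $F,v,Q^\circ$ in place of $\hat F,\hat v,Q$. Then $EY_j=\partial_jG(\pi^\circ)$.

Let $f$ be the positive or the negative part of $F_j$. The function $\kappa f'Q^\circ$ is convex in $\zeta$, with Lipschitz constant $\prec\kappa\sqrt p\le s$. The function
$$N_f=\Big(\sum_kf_k[(Q_k^\circ-a_k)^+]^2\Big)^{1/2}$$
is also convex, being a weighted Euclidean norm of nonnegative convex functions. Its Lipschitz constant is $\prec1$, and $EN_f^2\prec\lambda$ by (2.5). Moreover,
$$|N_f^2-EN_f^2|\le|N_f-EN_f|\,\big(|N_f-EN_f|+2EN_f\big)+\operatorname{var}N_f .$$
Lemma 1.1(a) with $x=3L$ and a union bound give $\max_j|Y_j-EY_j|\prec s+\sqrt\lambda$ w.h.p.

Next, $N_0=\|(Q^\circ-a)^+\|\prec\sqrt\lambda$ w.h.p., by (2.5) and Markov's inequality. Lemma 1.2 and the Cauchy–Schwarz inequality yield
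$$\partial_j\hat G(\pi^\circ)-Y_j\prec\kappa(s+\sqrt p)+\sqrt s\,(N_0+\sqrt s)+n^{-\gamma}N_0^2 .$$
The two gradients thus differ by $\prec\sqrt{s\lambda}+n^{-\gamma}\lambda$. By Lemma 1.3,
$$\|\tilde\pi-\pi^\circ\|_1\prec L^{-A_3/2}+n^{-\gamma}.$$
For large $A_3$ we conclude that $\|\tilde V-v^\circ\|_\infty\le\delta$ w.h.p. This proves the accuracy claim.

*The error rate.* On the events above, a selected extra variable satisfies $\zeta_k^2>a_k^++\Delta-D$, because $\tau\delta+|z_k^2-\zeta_k^2|\le1/L\le D$. The indices with $a_k>L^4/2$ again contribute $o(1)$. For the others, note that $e^{x^2/2}\bar\Phi(x)$ is decreasing. Lemma 1.1(b) and $V_k\le D$ therefore give
$$P(\zeta_k^2>a_k^++\Delta-D)\le4e^{-\Delta/(2D)}P(\zeta_k^2\ge a_k^+).$$
By (2.5) the sum is $\prec\lambda/(sL^{2A_3})=L^{-A_3}$. It tends to zero for large $A_3$. □

**Remark:** Apart from the power of $L$, rule (2.3) replaces the maximum in (2.2) by a sum. Outside $\mathcal E'$ it matches the oracle to first order whenever $D\log(sL)=o(V_k\log p)$. □

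# Chapter 3. Linear and Generalized Linear Models

## 3.1 Linear Models

**The True Model:** $y=X\beta+\varepsilon$, where $X$ is fixed, has full column rank, and has rows $x_i$. The vector $\beta$ has at most $s$ nonzero entries. The errors are centered, are independent across unknown clusters of size at most $L$, and have covariance matrix $\Omega$.

**The Working Model:** The same regression with independent errors, fitted by least squares.

Let $c_k$ be the $k$th diagonal entry of $(X'X)^{-1}$, and put
$$z_k=\hat\beta_k/\sqrt{c_k},\qquad \hat w_{ik}=w_{ik}=\sqrt{n/c_k}\,\big((X'X)^{-1}x_i'\big)_k .$$

**Theorem 3.1** *Suppose that Assumption 1.1 holds, $|w_{ik}|\le L/2$, $Ee^{|\varepsilon_i|/L}\le2$ and $L^{-1}I_n\le\Omega\le DI_n$. Suppose also that $X'X$ has condition number at most $L/D$. Then Theorems 2.1, 2.2 and 2.4 apply, and the exceptional sets do not depend on $\beta$.*

**Proof:** We have $z_k=\beta_k/\sqrt{c_k}+\zeta_k$ exactly. The matrix $\operatorname{var}\zeta$ lies between $L^{-1}$ and $D$ times the correlation matrix associated with $(X'X)^{-1}$. The norm of that correlation matrix is at most the condition number of $X'X$. Finally, the law of the $(w_i,\varepsilon_i)$ does not involve $\beta$. □

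**Remark 1:** For the random-intercept model of [6], with variance components $\sigma_e^2,\sigma_u^2$ and clusters of size at most $b$, any $D\ge\sigma_e^2+b\sigma_u^2$ bounds $\Omega$. □

**Remark 2:** For normal errors the clusters can be replaced by the condition $\max_i\sum_{i'}|\Omega_{ii'}|\le L$. Take $I=\{1,\dots,n\}$, take $\mathcal G$ trivial and omit the clipping. Then Lemma 1.1(a) is Gaussian concentration, (b) and (c) follow from normality, and (d) holds with $c_{ii'}=\Omega_{ii'}/n$. The clusters were used only through that lemma. Thus crossed, serial and spatial dependence satisfying this row-sum bound are covered, without knowledge of any grouping, ordering or distance. □

## 3.2 Logistic Regression

**The True Model:** The pairs $(x_i,y_i)$, with $y_i\in\{0,1\}$, have a common marginal law. They are independent across unknown clusters of size at most $b\le\log n$. For a constant $K$, $E\exp\{(x_iu)^2/K\}\le2$ for all unit vectors $u$.

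**The Working Model:** Independent responses with means $\mu(x_i\beta)$, where $\mu(x)=e^x/(1+e^x)$.

Let $\beta^\star$ solve $E[x_i'\varepsilon_i]=0$, where $\varepsilon_i=y_i-\mu(x_i\beta^\star)$. The extra variables are those with $\beta_k^\star=0$. Let
$$\Sigma(\beta)=n^{-1}\sum_i\mu'(x_i\beta)x_i'x_i,\qquad \Sigma_\star=E\Sigma(\beta^\star).$$
Let $\hat\beta$ be the maximum likelihood estimator, and let $\hat c_k$ be the $k$th diagonal entry of $\Sigma(\hat\beta)^{-1}$. Put
$$z_k=\sqrt{n/\hat c_k}\;\hat\beta_k,\qquad \hat w_{ik}=\big(\Sigma(\hat\beta)^{-1}x_i'\big)_k/\sqrt{\hat c_k}.$$
Define $w_i$ in the same way, with $\Sigma_\star$ in place of $\Sigma(\hat\beta)$.

**Theorem 3.2** *Let $L=\log^2n$ and $n^\gamma\le p\le n^{1/3-\gamma}$. Suppose that $\Sigma_\star\ge K^{-1}I_p$, that $\beta^\star$ has at most $s$ nonzero entries with $1\le s\le p^{1-\gamma}$, and that every $V_k\ge1/L$. Then Assumptions 1.1–1.3 hold with $D=C_Kb$, where $C_K$ depends only on $K$.*

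**Proof:** The vectors $w_i$ are sub-Gaussian with a constant depending only on $K$, and $|\varepsilon_i|\le1$. The Cauchy–Schwarz inequality within clusters gives $\|\operatorname{var}\zeta\|\le C_Kb$. This verifies Assumptions 1.1 and 1.2.

Split the sample into at most $b$ groups, each containing at most one observation from any cluster. Proposition A.5, applied to each group, gives $\|\Sigma(\beta^\star)-\Sigma_\star\|\prec\sqrt{p/n}$ w.h.p. Also $\max_i\|x_i\|\prec\sqrt p$ w.h.p. By Markov's inequality, the score $U=n^{-1/2}\sum_ix_i'\varepsilon_i$ satisfies $\|U\|\le L\sqrt p$ w.h.p.

On the ball $\|\beta-\beta^\star\|\le L^2\sqrt{p/n}$ we have $x_i(\beta-\beta^\star)\prec p/\sqrt n$. Since $\log\mu'$ is 1-Lipschitz, it follows that $\|\Sigma(\beta)-\Sigma_\star\|\prec p/\sqrt n$ throughout the ball. The log likelihood is therefore strongly concave there, and is smaller on the boundary than at the center. So $\hat\beta$ exists and lies in the ball.

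We then have $\sqrt n(\hat\beta-\beta^\star)=\tilde\Sigma^{-1}U$, where $\tilde\Sigma$ is the average of $\Sigma(\beta)$ along the segment from $\beta^\star$ to $\hat\beta$. Replace $\tilde\Sigma$ and $\Sigma(\hat\beta)$ by $\Sigma_\star$. This changes $(z_k)_{k\in\mathcal N}$ and each $\hat w_i$ by $\prec p^{3/2}n^{-1/2}\le n^{-3\gamma/2}$ in norm, which proves Assumption 1.3. □

**Remark:** Sparsity of $\beta^\star$ is a real restriction, since an omitted random intercept changes the marginal link. Write $x=(x^*,x^0)$, with $x^*$ the fixed effects of the true model. Sparsity holds if $y$ is independent of $x^0$ given $x^*$ and $E[x^0\mid x^*]$ is linear in $x^*$. In that case the solution for $x^*$ alone, padded with zeros, solves the full score equation. □

## 3.3 Conclusions

Under our assumptions, the extra variables that make an omitted random effect harmful also carry the information needed to correct for it. Losing the cluster labels costs about $s$ standard errors. It also imposes a floor of about $2D\log s$ on the squared critical value. Section 2.3 shows that neither cost can be avoided in general.

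The results are asymptotic. The powers of $L$ have not been optimized, and we make no claim about performance at moderate sample sizes. The exceptional set is small, but the analyst does not observe it. We do not know whether a polynomial-time procedure can attain the bounds of Theorems 2.1 and 2.2.

# Appendix A. Probability Results

**Proposition A.1** (Boucheron, Bousquet, Lugosi and Massart [3]) *Let $Z$ be a function of independent variables, and let $Z_g$ be its value when the $g$th is replaced by an independent copy. Let $W=\sum_g\tilde E[(Z-Z_g)^+]^2$, where $\tilde E$ averages over the copies. If $(Z-Z_g)^+\le M$ for all $g$, then for $r\ge2$ and an absolute constant $C$,*
$$(E|Z-EZ|^r)^{1/r}\le C\big\{\sqrt r\,(EW^{r/2})^{1/r}+rM\big\}.$$

**Proposition A.2** (Tropp [17]) *Let $S$ be a sum of independent nonnegative definite $p\times p$ matrices, each of norm at most $M$, and let $\|ES\|\le\nu$. Then $P(\|S\|\ge x)\le p(e\nu/x)^{x/M}$ for $x\ge e\nu$.*

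**Proposition A.3** (Feller [10]) *Let $S$ be a sum of independent centered variables, with $\operatorname{var}S=\sigma^2$ and each summand bounded by $\kappa\sigma$. If $x\ge0$ and $\kappa(1+x)^3$ is below a small absolute constant, then*
$$P(S>x\sigma)=\bar\Phi(x)\{1+O(\kappa(1+x)^3)\}.$$

The next statement is classical in sparse detection; see Ingster and Suslina [12].

**Proposition A.4** *If $J\to\infty$ and $a^2\le2(1-\eta)\log J$ for a fixed $\eta\in(0,1)$, then the total variation distance between $\mathcal N(0,I_J)$ and $J^{-1}\sum_k\mathcal N(ae_k,I_J)$ tends to zero.*

**Proof:** Under the first law, the likelihood ratio $\Lambda$ is an average of $J$ independent variables with mean one and $r$th moment $e^{r(r-1)a^2/2}$. Choose $r\in(1,2]$ with $r(1-\eta)<1$. For independent centered variables, $E|\sum_k X_k|^r\le2\sum_kE|X_k|^r$ by [19]. Hence
$$E|\Lambda-1|^r=O\big(J^{(r-1)(r(1-\eta)-1)}\big)\to0.\qquad\square$$

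**Proposition A.5** (Vershynin [18]) *Let $a_1,\dots,a_N\in\mathbb R^p$ be independent and identically distributed, with $E\exp\{(u'a_i)^2/K\}\le2$ for all unit vectors $u$. With probability at least $1-2e^{-p}$,*
$$\Big\|\sum_i(a_ia_i'-Ea_ia_i')\Big\|\le C_K(\sqrt{Np}+p).$$

# Bibliography

[1] G. I. Allen and R. Tibshirani. Inference with transposable data: modelling the effects of row and column correlations. *J. R. Stat. Soc. B* 74, 2012.

[2] J. Bai, S. H. Choi and Y. Liao. Standard errors for panel data models with unknown clusters. arXiv:1910.07406.

[3] S. Boucheron, O. Bousquet, G. Lugosi and P. Massart. Moment inequalities for functions of independent random variables. *Ann. Probab.* 33, 2005.

[4] B. K. Bulik-Sullivan et al. LD Score regression distinguishes confounding from polygenicity in genome-wide association studies. *Nature Genetics* 47, 2015.

[5] Y. Cai. Panel data with unknown clusters. arXiv:2106.05503.

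[6] R. Chen. *Misspecified Models with Parameters of Increasing Dimension*. Ph.D. dissertation, University of Maryland, 2005.

[7] S. DellaVigna, G. Imbens, W. Kim and D. M. Ritzwoller. Using multiple outcomes to adjust standard errors for spatial correlation. arXiv:2504.13295.

[8] B. Devlin and K. Roeder. Genomic control for association studies. *Biometrics* 55, 1999.

[9] B. Efron. Are a set of microarrays independent of each other? *Ann. Appl. Stat.* 3, 2009.

[10] W. Feller. Generalization of a probability limit theorem of Cramér. *Trans. Amer. Math. Soc.* 54, 1943.

[11] M. Hornstein, R. Fan, K. Shedden and S. Zhou. Joint mean and covariance estimation with unreplicated matrix-variate data. arXiv:1611.04208.

[12] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[13] D. Kojevnikov and K. Song. Some impossibility results for inference with cluster dependence with large clusters. arXiv:2109.03971.

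[14] V. Koltchinskii. Sparse recovery in convex hulls via entropy penalization. *Ann. Statist.* 37, 2009.

[15] K.-Y. Liang and S. L. Zeger. Longitudinal data analysis using generalized linear models. *Biometrika* 73, 1986.

[16] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–81.

[17] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

[18] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press, 2012.

[19] B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36, 1965.

[20] H. White. Maximum likelihood estimation of misspecified models. *Econometrica* 50, 1982.

[21] Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13, 1985.
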